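# Exact representation of smooth finite elements with deep RePU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with the activation function $\max\{0,x\}^k$ have the same regularity as $C^{k-1}$ finite elements, yet the known exact emulations of finite elements on unstructured meshes all use a nonsmooth activation. We prove that, for every $k\ge2$ and in every dimension, this single activation reproduces the $C^{k-1}$ elements of Argyris, Ženíšek and Hu–Lin–Wu type on arbitrary simplicial meshes. The depth is independent of the mesh, and the size is linear in the number of cells, counting one layer of exterior cells. We also find an obstruction, valid at every depth, which excludes the Clough–Tocher element. The two results characterize the compactly supported planar splines that are networks. They also show that, in dimension $d\le3$, all compactly supported $C^s$ splines are networks if and only if $s\ge d(k-1)$.

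## 1 Introduction

Exact emulation is the most direct link between neural networks and the finite element method, since a network that contains a finite element space inherits its error estimates and its boundary conditions. ReLU networks realize all continuous piecewise linear functions [2, 10]. Lagrange elements of any degree are realized by combining the ReLU with its square [12, 21], and discontinuous elements by adding the step function [13, 19]. The optimal depth for such combinations of activations was recently determined in [16].

For equations of order $2k$, and for loss functions containing derivatives, one works instead with the Rectified Power Unit (RePU) $\rho_k(x)=\max\{0,x\}^k$, $k\ge2$, alone. Every choice of the weights then gives an $H^k$-conforming function [22]. For this activation, the exact results we know of concern polynomials [11, 18] and tensor product splines [1, 3]. The constructions for unstructured meshes do not carry over, because they localize with the ReLU or the step function, and neither is a $\rho_k$ network. To our knowledge it has remained open whether $\rho_k$ networks contain the $H^k$-conforming finite element spaces on general meshes, even for the Argyris element.

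We answer this question affirmatively. Our main result, Theorem 4.1, realizes every compactly supported spline whose iterated jumps vanish to suitable orders. It implies Theorem 4.2, which covers the conforming elements of Hu, Lin and Wu [14] in all dimensions, including the Argyris, Bramble–Zlámal and Ženíšek elements. No shape regularity is required. In contrast to the case $k=1$, the obvious regularity $C^{k-1}$ is not sufficient. Theorem 4.3 gives the exact condition in the plane and the exact smoothness threshold $d(k-1)$ for $d\le3$. We do not obtain a full characterization for $d\ge3$, nor the exact threshold for $d\ge4$.

The method comes from Abdeljawad and Grohs [1]. They observe that a large constant bias keeps the arguments of $\rho_3$ positive, so that finite differences of $\rho_3$ give exact products, and they use this to multiply polynomials by smooth tensor product cut-offs. We let the bias be a function that changes sign. The same finite difference then cuts a product along the zero set of the bias, and repeated cuts produce the cones from which a mesh is assembled.

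The geometric part uses Dahmen's cone splines [8], Micchelli's recurrence [20] and Lawrence's decomposition [17]. Our iterated jumps are a real-variable form of iterated residues, see [7]. Lemma 2.4 is a wall-crossing argument in the spirit of [6], and Lemma A.1 is modelled on the expansion in Schubert matroids from [9].

### 1.1 Outline

Section 2 collects the facts on splines that we need, and Appendix A contains their proofs. Section 3 introduces networks, the cutting identity and a condition that every network satisfies. In Section 4 we realize cone splines, first in the plane and then in general, and deduce the theorems.

### 1.2 Notations

The integer $k\ge2$ is fixed. The letter $d$ denotes the dimension and $p\ge2$ a bound for the polynomial degree. Constants $C$ depend only on $d,k,p$ and may change from line to line. We write $\mathbf 1_A$ for the indicator function of $A$ and $\partial_v$ for the derivative along $v$. Identities involving discontinuous splines are meant almost everywhere.

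A polynomial *vanishes to order $a$* on a set if all its derivatives of order less than $a$ vanish there. The lowest degree of a monomial of $P$ is $\operatorname{ord}P$, with $\operatorname{ord}0=\infty$.

Multisets of vectors are counted with multiplicity. The multisets $X\cup v$ and $X\setminus v$ arise by adding or removing one copy of $v$. A *flag* in $\mathbb R^n$ is a chain of linear subspaces $F^0\subset\dots\subset F^n$ with $\dim F^i=i$.

The symbol $\mathbf a=(a_1,a_2,\dots)$ denotes a nondecreasing sequence of positive integers. In dimension $n$ only its first $n$ entries are used. Three such sequences are of special importance:

$$
\mathbf a^\star=(k,\,2k-1,\,3k-1,\,4k-1,\dots),\qquad c^{(n)}_j=n(k-1)+1,\qquad b_j=\sum_{i=1}^j\max\{0,\,k-\lfloor i/2\rfloor\}.
$$

We put $b_0=0$. Note that $b_j\le k^2$ for all $j$, and that $b_j=kj-\lfloor j^2/4\rfloor$ for $j\le2k$. In particular $\mathbf b=(k,2k-1,3k-2,4k-4,\dots)$.

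## 2 Splines and cone splines: definitions and properties

We first measure the singularity of a spline along a flag. Then we decompose a spline into cone splines that are no more singular than the spline itself.

**Definition 2.1 (Spline).** A function $u:\mathbb R^d\to\mathbb R$ is a *spline* if there are finitely many affine hyperplanes, called *walls*, such that $u$ is a polynomial on each component of their complement. These components are called *chambers*.

Fix $z\in\mathbb R^d$ and an ordered basis $e=(e_1,\dots,e_d)$, and put $E^i=\operatorname{span}(e_1,\dots,e_i)$. For $\epsilon\in\{\pm1\}^d$ let $\gamma_\epsilon(t)=z+\sum_i\epsilon_it^ie_i$. For a nonconstant affine function $\ell$, let $i(\ell)$ be the first index $i$ with $\partial_{e_i}\ell\ne0$. For small $t>0$,

$$
\operatorname{sgn}\ell(\gamma_\epsilon(t))=\begin{cases}\operatorname{sgn}\ell(z),&\ell(z)\ne0,\\ \epsilon_{i(\ell)}\operatorname{sgn}\partial_{e_{i(\ell)}}\ell,&\ell(z)=0.\end{cases}\tag{2.1}
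$$

Hence $\gamma_\epsilon$ starts into a single chamber. Let $u_\epsilon$ be the polynomial that equals $u$ on this chamber.

**Definition 2.2 (Corner jump and type).** The *corner jump* of $u$ at $(z,e)$ is the polynomial

$$
J_{z,e}u=\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,u_\epsilon .
$$

The spline $u$ has *type* $\mathbf a$ if $J_{z,e}u$ vanishes to order $a_j$ on $z+E^{d-j}$ for all $z$, all $e$ and $1\le j\le d$.

The corner jump is linear in $u$ and independent of the choice of walls. For $d=2$ it is the difference of the jumps across two opposite rays from $z$. Thus a planar $C^{k-1}$ spline has type $(k,2k-1)$ exactly when any two such jumps have the same derivatives at $z$ up to order $2k-2$.

**Remark 2.1.** Fix $j$ and $\epsilon'=(\epsilon_1,\dots,\epsilon_{d-j})$. Let $J^{\epsilon'}$ be the alternating sum of the $u_\epsilon$ over the last $j$ signs, so that $J_{z,e}u$ is a signed sum of the $J^{\epsilon'}$.

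By (2.1), if a wall does not contain $z+E^{d-j}$, then $\epsilon'$ determines the side of it on which $\gamma_\epsilon$ starts. The points of $z+E^{d-j}$ lying strictly on all these sides form a relatively open set $O$ whose closure contains $z$. For $y\in O$, the curve $y+\sum_{i=1}^j\epsilon_{d-j+i}t^ie_{d-j+i}$ starts into the same chamber as $\gamma_\epsilon$. Consequently, on $y+\operatorname{span}(e_{d-j+1},\dots,e_d)$, the polynomial $J^{\epsilon'}$ is the corner jump at $y$ of the restriction of $u$.

**Definition 2.3 (Supersplines).** A *mesh* $\mathcal T$ is a locally finite family of closed $d$-simplices, called cells, any two of which are disjoint or meet in a common face. Let $\mathbf r=(r_1,\dots,r_d)$ with $0\le r_1\le\dots\le r_d$. The space $S^{\mathbf r}_p(\mathcal T)$ consists of the functions that are polynomials of degree at most $p$ on each cell and whose derivatives up to order $r_j$ are single-valued on each face of codimension $j$.

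**Lemma 2.1.** *A spline of class $C^s$ has type $(s+1,\dots,s+1)$. If $\mathcal T$ covers $\mathbb R^d$, then every compactly supported $u\in S^{\mathbf r}_p(\mathcal T)$ has type $(r_1+1,\dots,r_d+1)$.*

*Proof.* See Appendix A.1. ∎

**Definition 2.4 (Cone spline).** A finite multiset $X\subset\mathbb R^n$ is *pointed* if some linear form is positive on $X$. Its *cone spline* is the measure $T_X$ given by

$$
\int\varphi\,dT_X=\int_{[0,\infty)^X}\varphi\Big(\sum_{v\in X}t_vv\Big)\,dt .
$$

We use the following standard facts [5, 8]. If $X$ spans $\mathbb R^n$, then $T_X$ is a spline supported in $\operatorname{cone}(X)$. It is homogeneous of degree $|X|-n$, and its walls are spanned by vectors of $X$. If $X$ is a basis, then $T_X=\mathbf 1_{\operatorname{cone}(X)}/|\det X|$. For $v\in X$ and a linear form $\ell$, the definition gives the distributional identities

$$
\partial_vT_X=T_{X\setminus v},\qquad \ell\,T_X=\sum_{y\in X}\ell(y)\,T_{X\cup y}.\tag{2.2}
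$$

If $B\subset X$ is a basis with coordinates $x_v$, then Euler's identity becomes Micchelli's recurrence

$$
(|X|-n)\,T_X=\sum_{v\in B}x_v\,T_{X\setminus v}.\tag{2.3}
$$

**Lemma 2.2.** *Let $X\subset\mathbb R^n$ be pointed and spanning. Let $e$ be a basis with coordinates $x_1,\dots,x_n$, and put $m_i=|X\cap E^i|$ for $0\le i\le n$.*

*(i) If $m_i=m_{i-1}$ for some $i$, then $J_{0,e}T_X=0$.*

*(ii) Otherwise, every monomial $x^\alpha$ of $J_{0,e}T_X$ satisfies $\alpha_1+\dots+\alpha_i\le m_i-i$ for all $i$. The monomial with equality for all $i$ has a nonzero coefficient.*

*Proof.* See Appendix A.2. ∎

**Definition 2.5 (Admissibility).** A pointed multiset $X\subset\mathbb R^n$ is *$\mathbf a$-admissible* if

$$
|X\setminus G|\ge a_j+j
$$

for every linear subspace $G$ of codimension $j$, where $1\le j\le n$. It is *weakly $\mathbf a$-admissible* if this holds for $1\le j\le n-1$.

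**Proposition 2.1.** *Let $u=\sum_{\nu=1}^NP_\nu\mathbf 1_{K_\nu}$, with $d$-simplices $K_\nu$ and polynomials $P_\nu$ of degree at most $p$. If $u$ has type $\mathbf a$, then it is a linear combination of at most $CN$ functions $T_Y(\cdot-z)$, where each $Y$ is $\mathbf a$-admissible and $|Y|\le p+d$.*

*Proof.* See Appendix A.3. ∎

The last two lemmas drive an induction on the dimension. In both, $2\le n\le d$ and the given multiset has at most $p+n$ elements. The first lowers the degree as (2.3) does, but without any loss of smoothness away from the origin.

**Lemma 2.3.** *Let $\mathbf a$ be strictly increasing, and let $X\subset\mathbb R^n$ be weakly $\mathbf a$-admissible with $|X|\ge a_{n-1}+n+2$. Then $T_X$ is a sum of at most $C$ terms $\ell\,T_Y$, where $\ell$ is a linear form, $Y$ is weakly $\mathbf a$-admissible and $|Y|=|X|-1$.*

*Proof.* See Appendix A.4. ∎

**Lemma 2.4.** *Let $Y\subset\mathbb R^n$ be weakly $\mathbf a$-admissible. Then*

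$$
U_Y(x):=T_Y(x)-(-1)^{|Y|}\,T_Y(-x)
$$

*is a linear combination of at most $C$ functions $\tau(x)^m\,T_Z(\pi x)$ of degree $|Y|-n$. Here $m\ge0$, $\tau$ is a linear form, $\pi:\mathbb R^n\to\mathbb R^{n-1}$ is linear and onto, and $Z\subset\mathbb R^{n-1}$ is $\mathbf a$-admissible.*

*Proof.* See Appendix A.5. ∎

## 3 Calculus of RePU neural networks

**Definition 3.1.** A *network* with $L$ layers is a sequence $\Phi=(W_1,\dots,W_L)$ of affine maps of matching dimensions. Its *realization* is

$$
R_{\rho_k}(\Phi)=W_L\circ\rho_k\circ W_{L-1}\circ\dots\circ\rho_k\circ W_1,
$$

with $\rho_k$ applied to each coordinate. We write $L(\Phi)=L$, so that there are $L-1$ hidden layers. The number $M(\Phi)$ of *weights* counts the nonzero matrix entries and biases.

Realizations are locally Lipschitz. Networks of equal depth can be put in parallel, and their outputs combined linearly, at the cost of adding their numbers of weights.

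The next identity is the basis of all our constructions.

**Lemma 3.1.** *Let $g,u_1,\dots,u_k$ be real functions on a set $D$. Assume that, for some $A>0$,*

$$
|u_1|+\dots+|u_k|\le A|g|\quad\text{wherever }u_1\cdots u_k\ne0.
$$

*Then, for $0<\delta<1/A$, we have on $D$*

$$
\mathbf 1_{\{g>0\}}\,u_1\cdots u_k=\frac1{k!\,\delta^k}\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\rho_k\Big(g+\delta\sum_{i\in S}u_i\Big).
$$

*Proof.* If $u_i(x)=0$, the terms for $S$ and $S\cup\{i\}$ with $i\notin S$ cancel, and both sides vanish. If no $u_i(x)$ vanishes, then $g(x)\ne0$ and every argument of $\rho_k$ has the sign of $g(x)$. For $g(x)<0$ both sides vanish. For $g(x)>0$ the sum is the mixed difference of $t\mapsto t^k$ with steps $\delta u_1(x),\dots,\delta u_k(x)$, which equals $k!\,\delta^ku_1(x)\cdots u_k(x)$. ∎

**Remark 3.1.** The case $g=1$ is the multiplication device of [1]. One hidden layer of $2^k$ neurons multiplies up to $k$ functions, provided that they are bounded on the set where their product is nonzero. In particular it reproduces a bounded function, so the depth of a network can be increased. On a bounded set, a power of degree at most $p$ of a linear form needs at most $\lceil\log_2p\rceil$ hidden layers.

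We also use a tensor product cut-off, as in [1]. The function $\sigma(t)=\frac1{k!}\sum_{i=0}^k(-1)^i\binom ki\rho_k(t-i)$ equals $0$ for $t\le0$ and $1$ for $t\ge k$. Hence

$$
\chi_R(x)=\prod_{i=1}^d\big(\sigma(x_i+R+k)-\sigma(x_i-R)\big)
$$

has compact support and equals $1$ on $[-R,R]^d$. It is realized on all of $\mathbb R^d$ with $d$ hidden layers and $C$ neurons.

We now show that no amount of depth produces sharp corners.

**Proposition 3.1.** *If a spline $u$ on $\mathbb R^d$ agrees near $z$ with the realization of a network, then $J_{z,e}u$ vanishes to order $b_j$ on $z+E^{d-j}$ for all $e$ and $j$. In particular, every spline that is a realization has type $\mathbf b$.*

*Proof.* The restriction of a realization to an affine subspace is a realization. Moreover, a polynomial that vanishes to order $b_j$ on a nonempty open subset of $z+E^{d-j}$ does so on the whole subspace. By Remark 2.1 it therefore suffices to treat $j=d$, in every dimension $d$. We may assume that $z=0$ and that $e$ is the standard basis.

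**Step 1 (Polynomial pieces of the neurons).** Order the monomials $x^\alpha$ lexicographically by $(|\alpha|,\alpha_d,\dots,\alpha_1)$. If $cx^\alpha$ is the least term of a polynomial $P\neq0$, put $\operatorname{sgn}_\epsilon P=\operatorname{sgn}(c\epsilon^\alpha)$. Put $\operatorname{sgn}_\epsilon0=0$.

To each scalar function $g$ computed in the network we attach a polynomial $g_\epsilon$, layer by layer. The inputs are attached to themselves, and affine maps act as usual. To $\rho_k(g)$ we attach $g_\epsilon^k$ if $\operatorname{sgn}_\epsilon g_\epsilon>0$, and $0$ otherwise.

Let $\omega_i=\Lambda^{d+1}+\Lambda^i$, with $\Lambda$ larger than all degrees that occur. For small $t>0$, each of the polynomials $g_\epsilon$, and each affine function defining a wall, has the sign $\operatorname{sgn}_\epsilon$ at the point $(\epsilon_it^{\omega_i})_{i}$. By (2.1), this point lies in the chamber of $u_\epsilon$. By induction over the layers, every $g$ equals $g_\epsilon$ near this point. So the polynomial attached to the output is $u_\epsilon$.

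**Step 2 (Orders of vanishing).** There is a unique expansion $g_\epsilon=\sum_{S\subset\{1,\dots,d\}}\epsilon^Sg_S$, where $\epsilon^S=\prod_{i\in S}\epsilon_i$. We claim that

$$
\operatorname{ord}g_S\ge b_{|S|}\quad\text{for all }S.\tag{3.1}
$$

This proves the proposition, since $J_{0,e}u=2^dg_{\{1,\dots,d\}}$ for the output $g$. Property (3.1) holds for the inputs and is preserved by affine maps. We assume it for $g$ and prove it for $\rho_k(g)$. Let $\nu=\operatorname{ord}g_\emptyset$.

If $\nu\ge k$, then every $g_\epsilon$ has order at least $k$. The polynomials attached to $\rho_k(g)$ then have order at least $k^2$, and (3.1) follows.

If $\nu<k$, then all $g_\epsilon$ have the same least term, and its degree is $\nu$. The polynomial attached to $\rho_k(g)$ is therefore $\frac12(1\pm\epsilon^{S_0})g_\epsilon^k$, for a fixed sign and a fixed set $S_0$ with $|S_0|\le\nu$. It expands into multiples of terms

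$$
\epsilon^S\,g_\emptyset^{k-q}\,g_{S_1}\cdots g_{S_q},\qquad j_l:=|S_l|\ge1,\qquad |S|\le\nu+j_1+\dots+j_q .
$$

It remains to check that

$$
(k-q)\nu+b_{j_1}+\dots+b_{j_q}\ge b_{\nu+j_1+\dots+j_q}.
$$

If all $j_l=1$, the left side is $k(\nu+q)-q\nu$. The inequality then holds because $\nu+q\le2k$ and $q\nu\le\lfloor(\nu+q)^2/4\rfloor$. The increments of $\mathbf b$ are nonincreasing, so raising one $j_l$ by one increases the left side at least as much as the right side. ∎

## 4 Exact representation of splines with deep RePU neural networks

For a function $f$ on $\mathbb R^n$, $n\le d$, we write $f\in\mathcal N_H$ for the following assertion: on every ball, $f$ agrees almost everywhere with the realization of a network with $H$ hidden layers and at most $C$ neurons. The weights may depend on the ball, but $C$ does not.

We begin with the one planar case to which Lemma 2.3 cannot be applied often enough. It is the case needed for the Argyris element.

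**Lemma 4.1.** *Let $X\subset\mathbb R^2$ be $\mathbf a^\star$-admissible with $|X|=2k+1$. Then $T_X\in\mathcal N_2$.*

*Proof.* **Step 1 (Description by jumps).** Choose linear coordinates $(s,t)$ with $t>0$ on $X$, and put $\ell_\theta=s-\theta t$. Let $\Theta$ be a set of $2k+1$ real numbers such that every vector of $X$ lies on a line $\ell_\theta=0$ with $\theta\in\Theta$. Let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$. For $m\le k$ it is spanned by the powers $\ell_\theta^m$, $\theta\in\Theta$. For $q=(q_\theta)\in\mathcal H_{k-1}^\Theta$ define

$$
F_q=\mathbf 1_{\{t>0\}}\sum_{\theta\in\Theta}\rho_k(\ell_\theta)\,q_\theta .
$$

The spline $T_X$ is homogeneous of degree $2k-1$. It vanishes for $t<0$ and for large $|s|/t$. Its jump across the ray $\{\ell_\theta=0,\ t>0\}$ is therefore the corner jump at $0$ for the basis $((\theta,1),(1,0))$, whose coordinates are $(t,\ell_\theta)$.

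A line contains at most $k$ vectors of $X$, so this jump is divisible by $\ell_\theta^k$ by Lemma 2.2. Summing the jumps, we obtain $T_X=F_q$ for some $q$ with

$$
\sum_{\theta\in\Theta}\ell_\theta^k\,q_\theta=0.\tag{4.1}
$$

**Step 2 (Functions obtained by one cut).** Let $\alpha\in\Theta$, $c\in\mathbb R^\Theta$ and $w\in\mathcal H_{k-1}$ satisfy $\sum_\theta c_\theta\ell_\theta^k=\ell_\alpha w$. Consider the vector

$$
q_\theta=c_\theta\ell_\alpha^{k-1}\quad(\theta\ne\alpha),\qquad q_\alpha=c_\alpha\ell_\alpha^{k-1}-w.\tag{4.2}
$$

We claim that $F_q\in\mathcal N_2$. Put

$$
U_1=\sum_{\theta<\alpha}c_\theta\,\rho_k(\ell_\theta),\qquad U_2=(-1)^k\sum_{\theta>\alpha}c_\theta\,\rho_k(-\ell_\theta).
$$

Since $\ell_\theta-\ell_\alpha=(\alpha-\theta)t$, we have

$$
\begin{aligned}
F_q&=\ell_\alpha^{k-1}\sum_\theta c_\theta\ell_\theta^k\,\mathbf 1_{\{t>0\}}\big(\mathbf 1_{\{\ell_\theta>0\}}-\mathbf 1_{\{\ell_\alpha>0\}}\big)\\
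&=\ell_\alpha^{k-1}\big(\mathbf 1_{\{\ell_\alpha<0\}}U_1-\mathbf 1_{\{\ell_\alpha>0\}}U_2\big)\\
&=\mathbf 1_{\{\ell_\alpha<0\}}\,\ell_\alpha^{k-1}(U_1+U_2)-\ell_\alpha^{k-1}U_2 .
\end{aligned}
$$

On the line $\ell_\alpha=0$, every term of $U_1+U_2$ vanishes for $t\le0$. For $t>0$ the sum on this line equals $\sum_{\theta\ne\alpha}c_\theta\ell_\theta^k=0$. Hence $|U_1+U_2|$ is bounded on each ball by a multiple of $|\ell_\alpha|$. The claim follows from Lemma 3.1, with $g=-\ell_\alpha$ for the first term and $g=1$ for the second.

**Step 3 (These functions suffice).** We show that every solution of (4.1) is a linear combination of vectors (4.2). This proves the lemma, since at most $k(2k+1)$ of them are then needed.

Let $\phi(q)=\sum_\theta\phi_\theta(q_\theta)$ be a linear functional that annihilates all vectors (4.2). We have to show that it annihilates the solutions of (4.1).

Take $w=0$. Then $\sum c_\theta\ell_\theta^k=0$ implies $\sum c_\theta\phi_\theta(\ell_\alpha^{k-1})=0$ for all $\alpha\in\Theta$, that is, $\sum c_\theta\phi_\theta=0$. So there is a bilinear form $\beta$ on $\mathcal H_k\times\mathcal H_{k-1}$ with $\phi_\theta=\beta(\ell_\theta^k,\cdot)$.

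For any $\alpha$ and $w$ a suitable $c$ exists, and (4.2) gives

$$
\beta(\ell_\alpha^k,w)=\beta(\ell_\alpha w,\ell_\alpha^{k-1}).
$$

Both sides are polynomials in $\alpha$ of degree at most $k$, so they agree for all real $\alpha$. Put $\beta_{i,j}=\beta(s^{k-i}t^i,s^{k-1-j}t^j)$ for $0\le i\le k$ and $0\le j\le k-1$. Taking $w=s^{k-1-j}t^j$ and comparing the coefficients of $(-\alpha)^i$, we find

$$
\beta_{i,j}=\Big(1-\frac ik\Big)\beta_{j,i}+\frac ik\,\beta_{j+1,i-1},\tag{4.3}
$$

where a term with coefficient zero is omitted.

Fix the value of $i+j$. The right side of (4.3) is a convex combination of entries on this antidiagonal. Suppose that their maximum is attained at $(i,j)$ with $i<k$ and $j>0$. Then it is also attained at $(j,i)$ and, by (4.3) for $(j,i)$, at $(i+1,j-1)$. So the maximum is attained at the entry with the largest first index. The same holds for the minimum.

Hence $\beta_{i,j}$ depends only on $i+j$. This means that $\beta(P,Q)=\psi(PQ)$ for a linear functional $\psi$. Therefore $\phi(q)=\psi(\sum_\theta\ell_\theta^kq_\theta)$, which vanishes under (4.1). ∎

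We can now realize cone splines in every dimension.

**Lemma 4.2.** *Let $1\le n\le d$ and $h=\lceil\log_2p\rceil$. Let $X\subset\mathbb R^n$ be $\mathbf a^\star$-admissible or $\mathbf c^{(n)}$-admissible, with $|X|\le p+n$. Then $T_X\in\mathcal N_{h+2n-1}$.*

*Proof.* For $n=1$ we have $|X|\ge k+1$, and $T_X$ is a multiple of $x^{|X|-1-k}\rho_k(\pm x)$. Remark 3.1 gives the result. Let $n\ge2$, and assume the lemma in dimension $n-1$.

**Step 1 (Extracting $k-1$ linear factors).** We claim that, outside the case already settled by Lemma 4.1, $T_X$ is a sum of at most $C$ terms

$$
\ell_1\cdots\ell_{k-1}\,T_Y,\tag{4.4}
$$

where the $\ell_i$ are linear forms, $|Y|=|X|-k+1$, and $Y$ is weakly admissible for $\mathbf a^\star$ or for $\mathbf c^{(n-1)}$.

If $X$ is $\mathbf c^{(n)}$-admissible, apply (2.3) $k-1$ times. Removing $k-1$ vectors leaves a $\mathbf c^{(n-1)}$-admissible multiset.

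If $X$ is $\mathbf a^\star$-admissible and not covered by Lemma 4.1, then $|X|\ge a^\star_{n-1}+n+k$. For $n\ge3$ this follows from $a_n^\star=a_{n-1}^\star+k$, and for $n=2$ it says that $|X|\ge2k+2$. So Lemma 2.3 can be applied $k-1$ times.

**Step 2 (The double cone).** By Lemma 2.4, the induction hypothesis and Remark 3.1, we have $U_Y\in\mathcal N_{h+2n-2}$. Fix a ball $D$ centred at the origin, and a realization $U$ of such a network with $U=U_Y$ almost everywhere on $D$.

Let $\eta$ be a linear form that is positive on $Y$. On the closed double cone $\Gamma=\operatorname{cone}(Y)\cup\operatorname{cone}(-Y)$ we have $|x|\le A|\eta(x)|$ for some $A>0$. By continuity $U$ vanishes on $D\setminus\Gamma$, and hence at the origin, because $n\ge2$. Since $U$ is Lipschitz on $D$, the value $|U(x)|$ is bounded there by a multiple of $|x|$.

**Step 3 (Cutting off one half).** Wherever $U\ne0$ in $D$, the functions $\ell_1,\dots,\ell_{k-1},U$ are thus bounded in absolute value by a multiple of $|\eta|$. By Lemma 3.1 with $g=\eta$, one more hidden layer computes $\mathbf 1_{\{\eta>0\}}\ell_1\cdots\ell_{k-1}U$. This is (4.4), since $\mathbf 1_{\{\eta>0\}}U_Y=T_Y$. ∎

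Combining this lemma with the decomposition of Section 2 gives the main result.

**Theorem 4.1.** *Let $u$ be a continuous function on $\mathbb R^d$ that equals $\sum_{\nu=1}^NP_\nu\mathbf 1_{K_\nu}$ almost everywhere, with $d$-simplices $K_\nu$ and polynomials $P_\nu$ of degree at most $p$. Assume that*

*(a) $u$ has type $\mathbf a^\star=(k,2k-1,3k-1,\dots)$, or*

*(b) $u\in C^{d(k-1)}(\mathbb R^d)$.*

*Then there is a network $\Phi$ such that*

*(i) $L(\Phi)\le2d+\lceil\log_2p\rceil+1$;*

*(ii) $M(\Phi)\le CN$, where $C=C(d,k,p)$;*

*(iii) $R_{\rho_k}(\Phi)(x)=u(x)$ for every $x\in\mathbb R^d$.*

*Proof.* In case (b), $u$ has type $\mathbf c^{(d)}$ by Lemma 2.1. Choose $R$ with $\operatorname{supp}u\subset[-R,R]^d$. By Proposition 2.1, $u=\chi_Ru$ is a linear combination of at most $CN$ functions $\chi_R\,T_Y(\cdot-z)$, with $Y$ as in Lemma 4.2.

That lemma realizes $T_Y(\cdot-z)$ on $\operatorname{supp}\chi_R$ with $h+2d-1$ hidden layers. By Remark 3.1, one more hidden layer multiplies this realization by $\chi_R$, and the product is computed correctly on all of $\mathbb R^d$. Each of the resulting networks has at most $C$ weights. Their linear combination equals $u$ almost everywhere, and hence everywhere by continuity. ∎

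We turn to finite elements. Suppose that

$$
r_1\ge k-1,\qquad r_{j+1}\ge2r_j\quad(1\le j<d),\qquad p\ge2r_d+1.\tag{4.5}
$$

Then $S_p^{\mathbf r}(\mathcal T)$ is a finite element space, by [14, Theorem 3.3] and [15]. Precisely, there are degrees of freedom attached to the cells and their faces that are unisolvent on each cell, and a piecewise polynomial lies in $S_p^{\mathbf r}(\mathcal T)$ if and only if they are single-valued. The Argyris element has $\mathbf r=(1,2)$ and $p=5$. The Ženíšek element has $\mathbf r=(1,2,4)$ and $p=9$. We also recall that every finite mesh is contained in a mesh covering $\mathbb R^d$ [4, Section I.2].

**Theorem 4.2.** *Assume (4.5). Let $\mathcal T$ be a finite mesh with union $\Omega$, and let $\mathcal T^+\supset\mathcal T$ be a mesh covering $\mathbb R^d$. Let $N$ be the number of cells of $\mathcal T^+$ that meet $\Omega$. Then every $u\in S_p^{\mathbf r}(\mathcal T)$ agrees on $\Omega$ with the realization of a network $\Phi$ satisfying*

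$$
L(\Phi)\le2d+\lceil\log_2p\rceil+1,\qquad M(\Phi)\le C(d,k,p)\,N.
$$

*Only the output layer of $\Phi$ depends on $u$.*

*Proof.* Consider the nodal basis functions of $S_p^{\mathbf r}(\mathcal T^+)$ that belong to the degrees of freedom of $\mathcal T$. Their restrictions to $\Omega$ form a basis of $S_p^{\mathbf r}(\mathcal T)$. They vanish on the cells that do not meet $\Omega$, and at most $\binom{p+d}d$ of them are nonzero on any given cell.

By Lemma 2.1 they have type $(r_1+1,\dots,r_d+1)$. We have $r_1+1\ge k$, and for $j\ge2$

$$
r_j+1\ge2^{j-1}(k-1)+1\ge(2j-2)(k-1)+1=jk-1+(j-2)(k-2)\ge a_j^\star .
$$

So Theorem 4.1(a) applies to each basis function. Put the resulting networks, which have equal depth, in parallel. Their outputs can then be combined with the coefficients of $u$. ∎

**Remark 4.1.** If the extension of $u$ by zero lies in $S_p^{\mathbf r}(\mathcal T^+)$, then Theorem 4.1 applies to it directly, and the exterior cells need not be counted.

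Some element of $S_p^{\mathbf r}(\mathcal T)$ needs at least $m=\dim S_p^{\mathbf r}(\mathcal T)$ weights. Indeed, evaluate at $m$ unisolvent points. The value vectors of networks with fewer than $m$ weights lie in countably many locally Lipschitz images of $\mathbb R^{m-1}$, which form a null set in $\mathbb R^m$. The size in Theorem 4.2 is therefore optimal up to a constant whenever $N$ is comparable to $m$. We make no claim about the magnitude of the weights, which depends on the geometry of the mesh.

Finally, we compare the construction with the obstruction of Section 3.

**Theorem 4.3.** *Consider networks of arbitrary depth and size.*

*(i) A continuous, compactly supported spline on $\mathbb R^2$ is a realization if and only if it has type $(k,2k-1)$.*

*(ii) No nonzero compactly supported spline on $\mathbb R^d$ of degree less than $b_d$ is a realization.*

*(iii) Let $s(d,k)$ be the least $s$ such that every compactly supported $C^s$ spline on $\mathbb R^d$ is a realization. Then $b_d-1\le s(d,k)\le d(k-1)$. In particular,*

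$$
s(d,k)=d(k-1)\qquad\text{for }d\le3 .
$$

*Proof.* A compactly supported spline vanishes on its unbounded chambers. Triangulating the bounded ones puts it in the form required by Proposition 2.1 and Theorem 4.1.

The first two entries of $\mathbf a^\star$ and $\mathbf b$ agree. So (i) follows from Theorem 4.1(a) and Proposition 3.1.

Suppose that a spline as in (ii) is a realization. By Proposition 3.1, each of its corner jumps is a polynomial of degree less than $b_d$ that vanishes to order $b_d$ at a point, and is therefore zero. The spline then has every type. Apply Proposition 2.1 with a sequence $\mathbf a$ for which $a_d>p$. No $\mathbf a$-admissible $Y$ has $|Y|\le p+d$, so the spline is zero, a contradiction.

The upper bound in (iii) is Theorem 4.1(b). For the lower bound, take $b_d-1+d$ vectors, any $d$ of which are independent. Their box spline is nonzero, compactly supported, of degree $b_d-1$ and of class $C^{b_d-2}$ [5, Chapter I]. By (ii) it is not a realization. Finally, $b_d-1=d(k-1)$ for $d\le3$. ∎

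**Remark 4.2.** Let $k=2$. Take an interior vertex $z$ of a planar mesh and an edge from $z$ whose two adjacent angles at $z$ sum to less than $\pi$. The Clough–Tocher basis function of this edge is supported in the two adjacent triangles. Its normal derivative along the edge has a simple zero at $z$, so one of its pieces has a nonzero Hessian at $z$.

The Hessian at $z$ therefore jumps across some ray in the support, while nothing jumps across the opposite ray. By Proposition 3.1, this $C^1$ function agrees with no $\rho_2$ network near $z$. Every Argyris function on the same mesh is a $\rho_2$ network by Theorem 4.2.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

We use the notation of Remark 2.1. Let $u\in C^s$ and $j=1$. Then $J^{\epsilon'}$ is the difference of the polynomials on two chambers whose closures contain $O$. It vanishes to order $s+1$ on $O$, hence on $z+E^{d-1}$, and hence on all the smaller subspaces $z+E^{i}$.

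Now let $u\in S_p^{\mathbf r}(\mathcal T)$ have compact support. Take as walls the facet hyperplanes of the cells on which $u$ is nonzero, and fix $j$. For $y$ in a dense subset of $O$, the face $\Sigma$ containing $y$ in its relative interior has codimension at most $j$.

If the codimension is $j$, the $2^j$ polynomials in $J^{\epsilon'}$ belong to cells containing $\Sigma$. They have the same derivatives at $y$ up to order $r_j$.

If the codimension is smaller, then fewer than $j$ facets of any cell $K\ni y$ pass through $y$. By (2.1), the contribution of $K$ does not depend on one of the last $j$ signs. Hence $J^{\epsilon'}=0$.

In both cases $J^{\epsilon'}$ vanishes to order $r_j+1$ at $y$. It therefore does so on $z+E^{d-j}$. ∎

### A.2 Proof of Lemma 2.2

Put $P_X=J_{0,e}T_X$, and put $P_X=0$ if $X$ does not span. Applying (2.2) inside the chambers gives $\partial_vP_X=P_{X\setminus v}$. We use induction on $|X|$.

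Let $X$ be a basis with dual forms $\ell_v$. Then $T_X$ is a multiple of $\prod_v\mathbf 1_{\{\ell_v>0\}}$. By (2.1), $P_X$ is a nonzero constant if the indices $i(\ell_v)$ are distinct, and is zero otherwise. They are distinct exactly when the matrix $(\ell_v(e_i))$ is upper triangular after reordering $X$. This is equivalent to $m_i=i$ for all $i$, which for a basis means that the $m_i$ increase strictly.

Let $|X|>n$, so that $P_X$ is homogeneous of positive degree. In case (i), every $X\setminus v$ satisfies the same hypothesis or does not span. So all first derivatives of $P_X$ vanish, and $P_X=0$.

In case (ii), $X\cap E^i$ spans $E^i$. For $v\in X\cap E^i$, the polynomial $\partial_vP_X$ is zero or has degree at most $m_i-1-i$ in $x_1,\dots,x_i$. Hence $P_X$ has degree at most $m_i-i$ in these variables.

Finally, choose a basis $B\subset X$ with one vector in each $E^i\setminus E^{i-1}$. The operator $\prod_{v\in X\setminus B}\partial_v$ maps $P_X$ to $P_B\ne0$. It is a combination of derivatives $\partial^\alpha$ with $|\alpha|=|X|-n$ and $\alpha_1+\dots+\alpha_i\ge m_i-i$ for all $i$. Only the monomial of $P_X$ with equality for all $i$ can contribute, so its coefficient is nonzero. ∎

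### A.3 Proof of Proposition 2.1

We first put cone splines in a normal form. For a flag $\mathcal F=(F^i)$ and a subspace $G$, let $l(G)$ be the largest $l$ with $F^l\subset G$. Call a multiset $Y$ *nested along $\mathcal F$* if its *counts* $m_i=|Y\cap F^i|$ increase strictly and

$$
|Y\cap G|\le m_{l(G)}+\dim G-l(G)\quad\text{for every subspace }G.\tag{A.1}
$$

**Lemma A.1.** *Let $A\subset\mathbb R^n$ be a finite spanning set on which a linear form $\eta$ is positive. Let $\mathcal L$ be the set of subspaces spanned by subsets of $A$. To each flag $\mathcal F$ in $\mathcal L$ and each integer sequence $0=m_0<\dots<m_n$ one can assign a multiset $Y(\mathcal F,m)\subset\{\eta>0\}$, nested along $\mathcal F$ with counts $m$, such that the following hold.*

*(i) For every $G\in\mathcal L$, we have $Y(\mathcal F,m)\cap G\subset F^{l(G)}$.*

*(ii) For every spanning multiset $X$ of vectors from $A$, the spline $T_X$ is a linear combination of at most $n^{|X|}$ splines $T_{Y(\mathcal F,m)}$ with $m_n=|X|$ and $m_i\le|X\cap F^i|$.*

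*Proof.* Choose vectors $w_1^F,w_2^F,\dots\in F\cap\{\eta>0\}$ for all nonzero $F\in\mathcal L$, one vector at a time. Require each $w_s^F$ to avoid every subspace that does not contain $F$ and is spanned by vectors of $A$ and previously chosen vectors. This excludes only finitely many proper subspaces of $F$. Let $Y=Y(\mathcal F,m)$ consist of the first $m_i-m_{i-1}$ vectors attached to $F^i$, for $i=1,\dots,n$.

Property (i) and the values of the counts are immediate. Let $G$ be any subspace and $l=l(G)$. List the vectors of $(Y\cap G)\setminus F^l$ in the order in which they were chosen. For each of them, the span of $F^l$ and its predecessors lies in $G$, so it does not contain $F^{l+1}$, and the vector avoids it. These vectors are thus independent modulo $F^l$, which gives (A.1).

For (ii), consider $T_{X'\cup W}$, starting from $X'=X$ and $W=\emptyset$. Let $F$ be the span of $X'$, and let $w$ be the first unused vector attached to $F$. Write $w=\sum_{v\in B}c_vv$ in a basis $B\subset X'$ of $F$. By (2.2),

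$$
T_{X'\cup W}=\partial_wT_{X'\cup W\cup w}=\sum_{v\in B}c_v\,T_{(X'\setminus v)\cup W\cup w}.
$$

Repeat this on every term. Each step lowers the dimension of the span of $X'$ by at most one, and after $|X|$ steps $X'$ is empty. Along each branch, the spans encountered form a flag $\mathcal F$, and the final multiset is $Y(\mathcal F,m)$. Here $m_i$ is the size of $X'$ when its span first equals $F^i$, so $m_i\le|X\cap F^i|$. ∎

*Proof of Proposition 2.1.* **Step 1 (Expansion in nested cone splines).** Choose a linear form $\eta$ that is constant on no edge of any $K_\nu$. For a vertex $z$ of such a simplex $K$, let $B_z$ be the basis of edge vectors at $z$, reversed where necessary so that $\eta>0$. Let $\iota(z)$ be the number of reversals. Lawrence's formula [17] states that

$$
\mathbf 1_K=\sum_z(-1)^{\iota(z)}\,\mathbf 1_{z+\operatorname{cone}(B_z)}\quad\text{almost everywhere}.
$$

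Expand $P_\nu$ at $z$ in the coordinates of $B_z$. A monomial times $\mathbf 1_{\operatorname{cone}(B_z)}$ is a multiple of a cone spline with repeated vectors from $B_z$. Thus $u=\sum_zf_z(\cdot-z)$, where the $f_z$ involve at most $CN$ cone splines in total, each with at most $p+d$ vectors.

Apply Lemma A.1 with $A$ the union of all the bases $B_z$. This gives

$$
f_z=\sum_{\mathcal F,m}c_{z,\mathcal F,m}\,T_{Y(\mathcal F,m)},\qquad m_d\le p+d,
$$

with at most $CN$ nonzero coefficients in total.

**Step 2 (Only admissible terms occur).** Call $m$ *good* if $m_d-m_{d-j}\ge a_j+j$ for $1\le j\le d$, and *bad* otherwise. If $m$ is good, then $Y=Y(\mathcal F,m)$ is $\mathbf a$-admissible. Indeed, for $G$ of codimension $j\ge1$ and $l=l(G)$, inequality (A.1) gives

$$
|Y\setminus G|\ge m_d-m_l-(d-j)+l\ge a_{d-l}+j\ge a_j+j .
$$

It remains to show that bad sequences have coefficient zero.

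Fix $z$ and $\mathcal F$, and choose $e$ with $E^i=F^i$. A simplicial cone with apex $z'\ne z$ has fewer than $d$ facet hyperplanes through $z$. By (2.1), $f_{z'}(\cdot-z')$ does not contribute to $J_{z,e}u$.

If $\mathcal F'\ne\mathcal F$, then by Lemma A.1(i) some $F^i$ is not spanned by $Y(\mathcal F',m)\cap F^i$. By Lemma 2.2(i), such a term does not contribute either. Therefore

$$
(J_{z,e}u)(z+x)=\sum_mc_{z,\mathcal F,m}\,\big(J_{0,e}T_{Y(\mathcal F,m)}\big)(x).\tag{A.2}
$$

Suppose that a bad $m$ has a nonzero coefficient, and choose one for which $\sum_im_i$ is maximal. Put $\alpha_i=m_i-m_{i-1}-1$. By Lemma 2.2(ii), $x^\alpha$ occurs in the term indexed by $m$.

If $x^\alpha$ occurs in $J_{0,e}T_{Y(\mathcal F,m')}$ for some $m'\ne m$, then $m'_d=m_d$ by homogeneity, and $m_i'\ge m_i$ for all $i$ by Lemma 2.2(ii). Such an $m'$ is bad and has a larger sum, so its coefficient is zero.

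Hence $x^\alpha$ occurs in (A.2). Since $m$ is bad, we have $\alpha_{d-j+1}+\dots+\alpha_d<a_j$ for some $j$. This contradicts the assumption that $u$ has type $\mathbf a$. ∎

### A.4 Proof of Lemma 2.3

Put $\mu_i=|X|-a_{n-i}-(n-i)$ for $1\le i\le n-1$. In this proof $G$ always denotes a proper nonzero subspace. Weak admissibility says that $|X\cap G|\le\mu_{\dim G}$ for all $G$, and we call $G$ *tight* if equality holds. The hypotheses give

$$
\mu_1\ge3,\qquad\mu_{i+1}\ge\mu_i+2,\qquad\text{and hence}\qquad\mu_i\ge i+2 .
$$

Let $t(X)$ be the least dimension of a tight subspace, with $t(X)=n$ if there is none. We use downward induction on $t(X)$. If $t(X)=n$, then every $X\setminus v$ is weakly admissible, and (2.3) proves the lemma.

**Step 1 (Reduction to nested multisets).** By Lemma A.1, $T_X$ is a combination of at most $C$ splines $T_Y$, where $|Y|=|X|$ and $Y$ is nested along a flag with $m_l\le|X\cap F^l|\le\mu_l$ for $1\le l\le n-1$.

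Let $G$ be a subspace of dimension $i$ that does not belong to this flag, and let $l=l(G)<i$. If $l=0$, then (A.1) gives $|Y\cap G|\le i\le\mu_i-2$. If $l\ge1$, it gives

$$
|Y\cap G|\le m_l+i-l\le\mu_i-(i-l)-(\mu_l-m_l).
$$

Thus

$$
|Y\cap G|\le\mu_i-1,\qquad\text{and}\qquad|Y\cap G|\le\mu_i-2\ \text{ unless }F^{l(G)}\text{ is tight for }Y.\tag{A.3}
$$

So $Y$ is weakly admissible. Its tight subspaces belong to the flag and are tight for $X$, whence $t(Y)\ge t(X)$. We may therefore assume that $X$ itself is nested, satisfies (A.3), and has a smallest tight subspace $F=F^t$, where $t=t(X)$.

**Step 2 (A recurrence within $F$).** Choose a basis $B\subset X$ of $F$, and linear forms $x_v$ on $\mathbb R^n$, $v\in B$, whose restrictions to $F$ are dual to $B$. By (2.2),

$$
\sum_{v\in B}x_vT_{X\setminus v}=\sum_{y\in X}\sum_{v\in B}x_v(y)\,T_{(X\setminus v)\cup y}-t\,T_X .
$$

For $y\in F$, the inner sum is $\partial_yT_{X\cup y}=T_X$. Since $|X\cap F|=\mu_t$, we obtain

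$$
(\mu_t-t)\,T_X=\sum_{v\in B}x_vT_{X\setminus v}-\sum_{y\in X\setminus F}\sum_{v\in B}x_v(y)\,T_{(X\setminus v)\cup y},
$$

and $\mu_t-t>0$.

Every tight subspace contains $F$, and hence $v$. So each $X\setminus v$ is weakly admissible, and the first sum has the required form.

Now let $X'=(X\setminus v)\cup y$ with $y\notin F$. We can have $|X'\cap G|>|X\cap G|$ only if $y\in G$ and $v\notin G$. Such a $G$ neither contains $F$ nor lies in $F$. So it does not belong to the flag, and $l(G)<t$. By (A.3), $|X'\cap G|\le\mu_{\dim G}-1$.

Moreover, $|X'\cap F|=\mu_t-1$. Hence $X'$ is weakly admissible with $t(X')>t$, and the induction hypothesis applies to it. The induction has at most $n$ stages, and each multiplies the number of terms by at most $C$. ∎

### A.5 Proof of Lemma 2.4

Let $\zeta$ be a linear form that vanishes on no vector of $Y$. Let $Y^\zeta$ arise from $Y$ by reversing the vectors on which $\zeta<0$, and let $\iota$ be their number. Put $T^\zeta=(-1)^\iota\,T_{Y^\zeta}$. If $\eta>0$ on $Y$, then $U_Y=T^\eta-T^{-\eta}$.

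Choose a linear form $\eta'$ such that $\eta'/\eta$ takes different values on nonparallel vectors of $Y$. Move $\zeta$ along the half circle $(\cos\theta)\eta+(\sin\theta)\eta'$, $0\le\theta\le\pi$. The spline $T^\zeta$ changes at no more than $|Y|$ forms $\zeta_0$. For each of them, the vectors of $Y$ annihilated by $\zeta_0$ are the positive multiples of a single $v\in Y$. Let $\kappa$ be their number. It suffices to treat the change of $T^\zeta$ at one such $\zeta_0$.

The cone spline of a union is the convolution of the cone splines of its parts. On the side $\zeta(v)>0$, the $\kappa$ vectors contribute the measure $c\,t^{\kappa-1}dt$ on $\{tv:t>0\}$, with a constant $c>0$. On the other side, including their sign $(-1)^\kappa$, they contribute $-c\,t^{\kappa-1}dt$ on $\{tv:t<0\}$. The other vectors contribute $\pm T_{W}$, with the same sign on both sides, where $W=(Y\setminus\mathbb Rv)^{\zeta_0}$. Up to a constant factor, the change is therefore the distribution

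$$
\varphi\longmapsto\int_{[0,\infty)^W}\int_{\mathbb R}t^{\kappa-1}\,\varphi\Big(tv+\sum_{y\in W}s_yy\Big)\,dt\,ds .\tag{A.4}
$$

The integral converges for compactly supported $\varphi$, since $\zeta_0(v)=0$ and $\zeta_0>0$ on $W$.

Take linear coordinates $(\tau,\pi):\mathbb R^n\to\mathbb R\times\mathbb R^{n-1}$ in which $v=(1,0)$. Substitute $t=\tau-\sum_ys_y\tau(y)$ in (A.4) and expand the power. This gives at most $C$ terms with weights $\tau^{\kappa-1-|\gamma|}s^\gamma$, where $|\gamma|\le\kappa-1$.

By Definition 2.4, the weight $s^\gamma/\gamma!$ has the effect of adding $\gamma_y$ further copies of each $y$. Thus (A.4) is a linear combination of the distributions $\tau(x)^{\kappa-1-|\gamma|}\,T_{Z_\gamma}(\pi x)$, where $Z_\gamma$ consists of $\gamma_y+1$ copies of $\pi y$ for each $y\in W$.

The multiset $Z_\gamma$ is pointed, because $\zeta_0$ factors through $\pi$. If $G\subset\mathbb R^{n-1}$ has codimension $j$ with $1\le j\le n-1$, then $\pi^{-1}G$ has codimension $j$ and contains $v$. Hence

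$$
|Z_\gamma\setminus G|\ge|Y\setminus\pi^{-1}G|\ge a_j+j .
$$

So $Z_\gamma$ is $\mathbf a$-admissible, and in particular it spans $\mathbb R^{n-1}$. Each term is thus a spline, of degree $(\kappa-1-|\gamma|)+(|Y|-\kappa+|\gamma|)-(n-1)=|Y|-n$. ∎
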